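# GENERIC REGULARITY AND DISCRETIZATION ERROR IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study control problems that are smooth in the state and polynomial in the control, with a compact semialgebraic control set. The data are either time dependent, or autonomous with no rest points in the convexified dynamics. For an open and dense set of data, every extremal control is smooth outside a countable closed set, and every optimal control of the free endpoint problem has averaged modulus of smoothness $O(h^\alpha)$, where $\alpha>0$ does not depend on the data. The first result settles the case of an odd number of inputs, left open by Boarotto, Chitour, and Sigalotti. The second implies that, for convex control constraints and under the coercivity conditions of Hager and Dontchev, Euler's method generically converges with order at least $\alpha$, with no hypothesis on the regularity of the optimal control.

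## 1. Introduction.

Hager and Dontchev [11] (see also [10]) bound the error in Euler's discretization of a coercive control problem by a multiple of $h+\tau(u^*;h)$. Here $h$ is the mesh spacing, $u^*$ is the optimal control, and $\tau$ is the averaged modulus of smoothness of Sendov and Popov [15]. The bound tends to zero exactly when $u^*$ is Riemann integrable. This is a hypothesis on the unknown solution, and smoothness of the data does not supply it: Sussmann [16] shows that a $C^\infty$ system can force any measurable control. We prove that the hypothesis holds for generic data, with a rate.

The regularity of optimal controls for generic systems is part of the first problem in Agrachev's list [1]. Kupka [13] and Zelikin and Borisov [18] exhibit extremals with infinitely many switchings that survive perturbation. Bonnard and Kupka [7] and Chitour, Jean, and Trélat [8] describe the singular trajectories of generic systems. Boarotto and Sigalotti [5] prove that the time-extremal trajectories of a generic single-input system in dimension $n$ are smooth outside a countable set, with accumulations of order at most $(n-1)^2$. Boarotto, Chitour, and Sigalotti [4] obtain countability when the control lies in a ball of even dimension and the vector fields are linearly independent. They pose the odd case and the case of dependent fields as open problems.

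Theorem 1 gives countability for any number of inputs and any compact convex semialgebraic control set, including balls, boxes, and polytopes. The vector fields may be dependent, provided that an autonomous system has no rest points. The bound on the order of accumulation is linear in $n$. Theorem 2 gives a power bound on $\tau(u^*;h)$ for free endpoint problems. We know of no earlier generic bound of this kind, even for a single input. Theorem 3 extends both results to data that are polynomial in the control and applies them to Euler's method.

As in [4] and [5], an accumulation of irregular times imposes relations on the derivatives of the data. We do not compute these relations. A dimension count shows that new ones keep appearing, except at two kinds of nondegenerate points, which we then analyze directly.

## 2. Main results.

Let $I=[0,1]$, and let $U\subset R^m$ be nonempty, compact, convex, and semialgebraic. The state is $x\in R^n$. In the *time dependent case* we put $y=(t,x)$ and $n'=n+1$. In the *autonomous case* we put $y=x$ and $n'=n$. The data are

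$$f(y,u)=f_0(y)+\sum_{i=1}^m u_if_i(y)\in R^n,\qquad g(y,u)=g_0(y)+\sum_{i=1}^m u_ig_i(y)\in R,$$

with $C^\infty$ coefficients on $R^{n'}$, and they carry the Whitney $C^\infty$ topology. In the autonomous case we admit only data in the open set defined by

$$0\notin f(x,U)\quad\text{for every } x. \tag{1}$$

The control problem is

$$\text{minimize } \mathcal J(u)=\int_I g(y(t),u(t))\,dt\quad\text{subject to } \dot x=f(y,u),\ \ u(t)\in U \text{ a.e.},\ \ x(0)=x_0. \tag{2}$$

For $\lambda_0\in\{0,1\}$, let $H=\lambda\cdot f+\lambda_0g$. An *extremal* is a triple $(x,\lambda,u)$ on a compact interval such that $\dot x=H_\lambda$, $\dot\lambda=-H_x$, $u(t)$ minimizes $H$ over $U$ for almost every $t$, and $(\lambda_0,\lambda)\ne0$. By the minimum principle, a solution of (2) gives an extremal with $\lambda_0=1$ and $\lambda(1)=0$. A time-optimal trajectory gives one with $\lambda_0=0$.

Let $\Sigma$ be the complement of the largest relatively open set of times on which $u$ agrees almost everywhere with a $C^\infty$ function. We use this function as the representative of $u$, and on $\Sigma$ we take any value that minimizes $H$. Put $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(k+1)}$ be the set of accumulation points of $\Sigma^{(k)}$.

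THEOREM 1. *There is an open and dense set of data for which every extremal satisfies*

$$\Sigma^{(n+n'+\lambda_0-1)}=\emptyset .$$

*In particular, $\Sigma$ is countable and $u$ is Riemann integrable. For $\lambda_0=0$, the condition imposed on the data involves $f$ alone.*

The theorem also holds when $x$ ranges over a manifold. Since linear independence of $f_0,\dots,f_m$ implies (1), it solves the odd case of [4]. In the terminology of that paper, Fuller times have order at most $2n-2$.

Let $\omega(u;t,h)$ be the oscillation of $u$ on $I\cap[t-h/2,t+h/2]$, and let $\tau(u;h)=\int_I\omega(u;t,h)\,dt$.

THEOREM 2. *There exists $\alpha>0$, depending only on $n$ and $U$, with the following property. For data in the open and dense set of Theorem 1 and for any $x_0$, every solution $u^*$ of* (2) *satisfies*

$$\tau(u^*;h)=O(h^\alpha).$$

*Moreover, the set of times within distance $h$ of $\Sigma$ has measure $O(h^\alpha)$.*

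The implied constants may depend on the solution.

## 3. Abstract result.

This section constructs a decreasing sequence of sets in the space of derivatives of the data. We use the basic facts of semialgebraic geometry [6]. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and taking the closure does not raise its dimension. Semialgebraic sets and maps are Nash, that is, smooth and semialgebraic, outside sets of lower dimension.

For $\sigma\in R^m$, let $\mu(\sigma)=\min_{u\in U}\sigma\cdot u$, and let $G(\sigma)$ be the set of minimizers.

LEMMA 1. *There is a finite partition of $R^m$ into Nash manifolds $\Lambda$, called strata, each invariant under multiplication by positive numbers. On each stratum, $\mu$ is smooth and $G$ is continuous and of constant dimension. Near each point of $\Lambda$ there is a constant $C$ such that*

$$|\pi_{\sigma'}u-\nabla_\Lambda\mu(\sigma')|\le C|\sigma-\sigma'|\quad\text{for }\sigma\in R^m,\ \sigma'\in\Lambda,\ u\in G(\sigma), \tag{3}$$

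*where $\pi_{\sigma'}$ is the orthogonal projection onto $T_{\sigma'}\Lambda$.*

*Proof.* Hardt's triviality theorem [6, Section 9.3], applied to the graph of $G$, gives a partition of the unit sphere into Nash manifolds on which $G$ is continuous and of constant dimension. Refine it so that $\mu$ is smooth on each piece and the graphs of $\mu$ over the pieces form a Verdier stratification [14], [17]. This means that, locally near a piece, each unit tangent vector to the graph at a point $\sigma'$ of that piece lies within $C|\sigma-\sigma'|$ of the tangent space to the stratified graph at $\sigma$.

If $u\in G(\sigma)$, then $\mu(\cdot)-u\cdot(\cdot)$ has a maximum at $\sigma$, so $(u,-1)$ is orthogonal to the latter tangent space. This gives (3) in directions tangent to the sphere; compare [9]. Take as strata $\{0\}$ and the cones over the pieces. In the radial direction, (3) follows from $\mu(\sigma)=\sigma\cdot u$ and the Lipschitz continuity of $\mu$. ∎

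Let $K=K(\sigma)$ be the linear space parallel to the affine hull of $G(\sigma)$. Taking $\sigma=\sigma'$ in (3) shows that $K$ lies in the normal space $N_\sigma\Lambda$.

Fix $\lambda_0$. Put $F_i=(f_i,g_i)$ and $\hat\lambda=(\lambda,1)$ if $\lambda_0=1$, and put $F_i=f_i$ and $\hat\lambda=\lambda$ if $\lambda_0=0$. For $v=(v_0,\dots,v_m)$, define

$$f(v)=\sum_{i=0}^m v_if_i,\qquad \sigma_v=\sum_{i=0}^m v_i\,\hat\lambda\cdot F_i,\qquad \sigma=(\hat\lambda\cdot F_1,\dots,\hat\lambda\cdot F_m).$$

We identify a point $u$ of control space with $(1,u)$, and a direction $k$ with $(0,k)$. Thus $\sigma_u=H$, and the minimum condition reads $u\in G(\sigma)$. The velocity of $y$ is $\bar f(v)=(v_0,f(v))$ in the time dependent case and $\bar f(v)=f(v)$ in the autonomous case. In both cases $\bar f(u)\neq0$ for $u\in U$.

A *jet* of order $k$ is a tuple $p=(\lambda,\xi_0,\dots,\xi_k)$. Here $\xi_j$ lies in the vector space $E_j$ of possible $j$-th derivatives of $F=(F_0,\dots,F_m)$ with respect to $y$. We require that $\hat\lambda\ne0$ and, in the autonomous case, that $\xi_0$ satisfy (1). These jets form an open semialgebraic set $J^k$. A subset of $J^k$ is identified with its preimages in the higher jet spaces.

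Along an extremal, the jet $\gamma(t)$ is Lipschitz continuous and has velocity $D_{u(t)}$, where $D_v$ is given by

$$\dot\lambda=-\partial_x\sigma_v,\qquad \dot\xi_j=\xi_{j+1}(\bar f(v),\cdot\,). \tag{4}$$

The vector $D_v$ is linear in $v$, and its projection to $J^k$ depends on the jet of order $k+1$. Define the skew-symmetric form

$$B(v,v')=\partial_y\sigma_{v'}\,\bar f(v)-\partial_y\sigma_v\,\bar f(v').$$

Then $D_v\sigma_{v'}=B(v,v')$ if $v_0'=0$, and for all $v'$ in the autonomous case. In particular, $D_v$ is tangent to $\{\sigma\in\Lambda\}$ if and only if $B(v,N_\sigma\Lambda)=0$.

Let $p\in J^2$ have $\sigma\in\Lambda$, and put $d=\dim K$. We call $p$ *nondegenerate* if $K=N_\sigma\Lambda$, some $u$ in the relative interior of $G(\sigma)$ satisfies $B(u,K)=0$, and one of the following holds:

(a) $B$ is nonsingular on $K$. This includes the case $d=0$.

(b) The kernel of $B$ on $K$ is spanned by a unit vector $k$, and $D_u\psi=0\ne D_k\psi$, where $\psi=B(\nabla_\Lambda\mu,k)$.

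In case (b), $d$ is odd, so $k$ and $\psi$ extend smoothly to the nearby jets in $J^1$ with $\sigma\in\Lambda$. Both $D_u$ and $D_k$ are tangent to that set. Also $\psi=B(v,k)$ for every $v$ in the affine hull of $G(\sigma)$, so $\psi(p)=0$. The nondegenerate jets form a semialgebraic set.

LEMMA 2. *Let $Z\subset J^r$, $r\ge1$, be a Nash manifold on which $\sigma$ stays in one stratum. If $\lambda_0=0$, assume that the field $\lambda\cdot\partial/\partial\lambda$ is tangent to $Z$. Let $S$ be a nonempty open subset of the preimage of $Z$ in $J^{r+1}$. Suppose that at each point of $S$ there is $u\in G(\sigma)$ such that $D_u$ is tangent to $Z$. Then $S$ contains a nondegenerate jet.*

*Proof. Step 1: the equations of $S$, order by order.* After shrinking $S$, we may assume that its projections and preimages $S_k\subset J^k$ are Nash manifolds and that each map $S_{k+1}\to S_k$ is a submersion. Let $W_0$ be the conormal space of $S_0$. For $k\ge1$, let $W_k\subset E_k^*$ be the annihilator of the tangent space to the fiber of $S_k\to S_{k-1}$. Thus $W_k=0$ for $k>r$. Put

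$$V_{-1}=Ru\oplus K,\qquad V_k=\{v\in V_{-1}: D_v\text{ is tangent to }S_k\}.$$

These spaces decrease, contain $u$, and do not change for $k\ge r$. The space $V_k$ depends only on the jet of order $k+1$. Shrinking $S$ again, we make their dimensions, and the rank of $\bar f$ on $V_{-1}$, constant.

For $v\in V_{k-1}$, the class of $D_v$ modulo $TS_k$ is an element of $W_k^*$. This defines a linear map $Q_k:V_{k-1}\to W_k^*$ with kernel $V_k$. The annihilator $W_k'\subset W_k$ of its range satisfies

$$\dim W_k'=\dim W_k-\dim V_{k-1}+\dim V_k. \tag{5}$$

The number $\langle\beta,Q_kv\rangle$ is an affine function of $\xi_{k+1}$. Denote its linear part by $\Theta_k(v,\beta)\in E_{k+1}^*$. Along a fiber of $S_{k+1}\to S_k$, the spaces $V_{k-1}$ and $W_k$ are fixed and $Q_k$ has constant rank. The derivative of $Q_k$ along the fiber therefore maps its kernel into its range. Hence

$$\Theta_k(v,\beta)\in W_{k+1}\quad\text{for all } v\in V_k,\ \beta\in W_k'. \tag{6}$$

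For $k\ge1$, (4) shows that $\Theta_k(v,\beta)$ is the symmetric product of $\bar f(v)$ and $\beta$. This is a product of polynomials, so it vanishes only if one factor does. For $k=0$, write $\beta=(\beta_\lambda,\beta_F)$ with $\beta_\lambda\in R^n\subset R^{n'}$. Then

$$\Theta_0(v,\beta)=\bar f(v)\otimes\beta_F-\beta_\lambda\otimes(\hat\lambda\otimes v). \tag{7}$$

The differential of $\sigma_v$ on $J^0$ is $d\sigma_v=(f(v),\hat\lambda\otimes v)$, and the map $v\mapsto d\sigma_v$ is injective. By (7), for any $u\in U$ the kernel of $\Theta_0(u,\cdot)$ is spanned by $d\sigma_u$ in the autonomous case and is zero in the time dependent case.

*Step 2: the count.* Let $K_0=V_0\cap K$ and $q=\dim K_0=\dim V_0-1$. Since $\sigma$ stays in $\Lambda$, we have $d\sigma(N_\sigma\Lambda)\subset W_0$. Hence $B(V_0,K)=0$, and skew symmetry gives

$$B(V_0,V_{-1})=0,\qquad d\sigma(K_0)\subset W_0'.$$

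By (6), $W_1$ contains $\Theta_0(u,d\sigma(K_0))$, which has dimension $q$. Thus $\dim W_1-\dim V_0\ge-1$.

For $k\ge1$, the map $\Theta_k(u,\cdot)$ is injective, so (6) gives $\dim W_{k+1}\ge\dim W_k'$. By (5), the sequence $\dim W_k-\dim V_{k-1}$ is nondecreasing. Its eventual value is $-\dim V_r\le-1$. Consequently,

$$V_r=Ru,\qquad \dim W_k=\dim V_{k-1}-1\quad\text{for all }k\ge1. \tag{8}$$

In particular, $W_1=\Theta_0(u,d\sigma(K_0))$.

Since $\Theta_0(u,W_0')\subset W_1$, it follows that $W_0'=d\sigma(K_0)$ or, in the autonomous case only, $W_0'=d\sigma(V_0)$. By (5), we then have $W_0=d\sigma(K)$ or $W_0=d\sigma(V_{-1})$, respectively. In either case $N_\sigma\Lambda=K$, and $K_0$ is the kernel of $B$ on $K$.

*Step 3: $\bar f$ is injective on $V_0$.* The description of $W_0$ holds at every point. So $S_0$ locally contains all variations of $\xi_0$ that leave $\lambda$ and every $\hat\lambda\cdot F_i$ fixed. These variations preserve $V_{-1}$. They change each $f_i$ by an arbitrary vector of a space $Y$, where $Y=R^n$ if $\lambda_0=1$ and $Y=\lambda^\perp$ if $\lambda_0=0$.

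Suppose that $v\in V_0$, $v\neq0$, and $\bar f(v)=0$. Because $\bar f$ has constant rank on $V_{-1}$, every variation of $\bar f(v)$ lies in $\bar f(V_{-1})$. Hence $Y\subset\bar f(V_{-1})$. The relation $B(v,V_{-1})=0$ now says that $\partial_x\sigma_v$ annihilates $Y$. By (4), $D_v$ is zero if $\lambda_0=1$ and is a multiple of $\lambda\cdot\partial/\partial\lambda$ if $\lambda_0=0$. Thus $v\in V_r=Ru$, which contradicts $\bar f(u)\ne0$.

*Step 4: $q\le1$.* Suppose that $k,k'\in K_0$ are independent. By (6),

$$\Theta_0(k,d\sigma_{k'})=\Theta_0(u,d\sigma_{k''})\quad\text{for some }k''\in K_0.$$

By (7) and Step 3, this means that $k\wedge k'=u\wedge k''$, which is impossible since $u\notin K$.

If $q=0$, then (a) holds, and $W_1=W_2=0$ by (8).

Let $q=1$. If $V_1=V_0$, then $W_1'=W_1\ne0$. By (6) and Step 3, $\dim W_2\ge2$, contrary to (8). Hence $V_1=Ru$ and $W_2=0$. The function $\psi$ vanishes on $S_1$. Its differential in the direction of $E_1$ is $\Theta_0(u,d\sigma_k)$, which spans $W_1$. Therefore $V_1=\{v\in V_0:D_v\psi=0\}$, and (b) holds.

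*Step 5: $u$ is interior at some point of $S$.* Fix the jet of order zero. The fiber of $S_2$ over it has codimension $q$ in $E_1\times E_2$. For a given $u\in G(\sigma)$, the condition $B(u,K)=0$ consists of $d$ independent linear equations for $\xi_1$, because $\Theta_0(u,\cdot)$ is injective on $d\sigma(K)$. If $q=1$, then $D_u\psi=0$ is in addition a nontrivial affine equation for $\xi_2$.

So the jets in the fiber that correspond to a given $u$ form a set of codimension at least $d+q$ in $E_1\times E_2$. The relative boundary of $G(\sigma)$ has dimension at most $d-1$, so it accounts for a set of codimension at least $q+1$. This set cannot fill the fiber. ∎

We now define closed semialgebraic sets $Z_0\supset Z_1\supset\cdots$, beginning with $Z_0=J^1$. Given $Z_j\subset J^r$, let $Z_j^\circ$ consist of the points near which $Z_j$ is a $C^2$ manifold of dimension $\dim Z_j$ on which $\sigma$ stays in one stratum. Within the preimage of $Z_j^\circ$ in $J^{r+1}$, consider two open subsets:

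- $Z_j^t$, the set where no $D_u$ with $u\in G(\sigma)$ is tangent to $Z_j$;
- $Z_j^s$, the relative interior of the set of nondegenerate jets.

Define $Z_{j+1}=Z_j\setminus(Z_j^t\cup Z_j^s)$. When $\lambda_0=0$, all these sets are invariant under positive scaling of $\lambda$.

LEMMA 3. *The set $Z_j$ has codimension at least $j$.*

*Proof.* If $Z_{j+1}$ had the same codimension as $Z_j$, it would contain an open subset of $Z_j^\circ$. The nondegenerate jets in this subset form a semialgebraic set with empty interior. A smaller open subset would therefore satisfy the hypotheses of Lemma 2 and contain no nondegenerate jet. ∎

## 4. Extremals near a nondegenerate jet.

In the time dependent case, append $t$ to $x$, append a multiplier to $\lambda$, and add that multiplier to $H$. With $z=(x,\lambda)$, we then have $H(z,u)=H(z,0)+\sigma\cdot u$ in both cases. The minimized Hamiltonian $\mathcal H=H(z,0)+\mu(\sigma)$ is constant along extremals. We write

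$$X_\phi=(\phi_\lambda,-\phi_x),\qquad \{\phi,\phi'\}=d\phi'(X_\phi),\qquad \Omega(\zeta,\zeta')=\zeta_\lambda\cdot\zeta'_x-\zeta_x\cdot\zeta'_\lambda,$$

so that $d\phi(\zeta)=\Omega(\zeta,X_\phi)$.

Let $p$ be nondegenerate, with stratum $\Lambda$. For jets near $p$, let $P$ be the point of $\Lambda$ nearest to $\sigma$. Let $\nu_1,\dots,\nu_d$ be an orthonormal basis of $N_P\Lambda$. In case (b) we take $\nu_d$ in the kernel of $B$ on this space. The basis is obtained from its value at $p$ by projection and orthonormalization. Put

$$s_j=\nu_j\cdot(\sigma-P),\qquad X_j=X_{s_j},\qquad H_0=H(z,0)+\mu(P),\qquad a_j=u\cdot\nu_j .$$

We have $ds_j=\nu_j\cdot d\sigma+O(|s|)$, and so $\{s_i,s_j\}=B(\nu_i,\nu_j)+O(|s|)$. By (3), for $u\in G(\sigma)$ or $u\in G(P)$,

$$X_{H(\cdot,u)}=X_{H_0}+\sum_j a_jX_j+O(|s|). \tag{9}$$

Let $d'=d$ in case (a) and $d'=d-1$ in case (b). The matrix $(B(\nu_i,\nu_j))_{i,j\le d'}$ is invertible. Define $a_1^*,\dots,a_{d'}^*$ by

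$$\{H_0,s_i\}+\sum_{j\le d'}a_j^*B(\nu_j,\nu_i)=0,\qquad i\le d'.$$

In case (a), put $\chi=0$. In case (b), put

$$\chi=\{H_0,s_d\}+\sum_{i\le d'}c_is_i,$$

where the $c_i$ solve the linear system that makes $\{s_j,\chi\}=O(|s|)$ for $j\le d'$. Then $\chi=\psi$ when $s=0$, and $b=\{s_d,\chi\}$ is nonzero at $p$. Put $a_d^*=-\{H_0,\chi\}/b$.

Finally, let $H_*=H_0+a^*\cdot s$ and $w=a-a^*$. By (9), extremals satisfy

$$
\begin{aligned}
\dot z&=X_{H_*}+\sum_j w_jX_j+O(|s|),\\
\dot s_i&=\sum_{j\le d'}w_jB(\nu_j,\nu_i)+O(|s|)\quad(i\le d'),\\
\dot H_*&=-w_d\chi+O(|s|),\\
\dot s_d&=\chi+O(|s|),\qquad \dot\chi=bw_d+O(|s|)\quad\text{in case (b)}.
\end{aligned}\tag{10}
$$

At $p$, the interior control in the definition of nondegeneracy has $w=0$. Since $G$ is continuous on $\Lambda$ and has convex values, near $p$ we have

$$\nabla_\Lambda\mu(P)+\sum_j(a_j^*+\tilde w_j)\nu_j\in G(P)\quad\text{whenever }|\tilde w|\le1/C. \tag{11}$$

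Let $\Gamma=H_*-\mathcal H=\mu(P)+a^*\cdot s-\mu(\sigma)$. Testing the definition of $\mu(\sigma)$ with the controls in (11) gives the lower bound in

$$|s|/C\le\Gamma\le C|s|,\qquad w\cdot s\le-\Gamma\quad\text{for }u\in G(\sigma). \tag{12}$$

The upper bound comes from the Lipschitz continuity of $\mu$. The last inequality comes from $\mu(\sigma)=P\cdot u+a\cdot s\ge\mu(P)+a\cdot s$.

We must keep track of how the constants depend on $p$. Apart from the added multiplier, the functions of $z$ just defined are Nash functions of the jet of order 4. Call $(p,M)$, $M\geq1$, a *good pair* if the following hold on the ball of radius $3/M$ about $p$:

- these functions, the inverse of the matrix above, and $1/b$ in case (b) have $C^5$ norm at most $M$;
- (3), with $\sigma'=P$, and (11) hold with $C=M$.

Every nondegenerate jet belongs to a good pair, and being a good pair is a semialgebraic condition.

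Fix an extremal. From now on, $C$ and the constants in $O(\cdot)$ are bounded by $(C_0M)^L$. Here $L$ depends only on the dimensions, and $C_0$ depends on $U$ and on bounds for the extremal and for the derivatives of the data near it. "Small" means at most $1/C$ for a suitable such $C$. Put

$$\rho=|s|+\chi^2 .$$

LEMMA 4. *Let $(p,M)$ be a good pair. Let $[t_0,t_1]$ be an interval of small length $\ell$ on which $\gamma$ stays within $2/M$ of $p$. If $\rho\le\varepsilon$ at $t_0$ and $t_1$, where $\varepsilon\ge0$ is small, then $\rho\le C\varepsilon$ on $[t_0,t_1]$. On any open subinterval where $s=0$, the control is smooth and $|\dot u|\le C$.*

*Proof.* Let $\bar\rho$ be the maximum of $\rho$ on the interval. It is small, since $\rho$ is Lipschitz continuous. Put $\eta=\varepsilon+\ell\bar\rho$. It suffices to prove that $\bar\rho\le C\eta$, because the term $C\ell\bar\rho$ can then be absorbed.

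Let $e=\Gamma$ in case (a) and $e=\Gamma+\chi^2/(2b)$ in case (b). Since $\mathcal H$ is constant, (10) gives $\dot e=O(\rho)$. Hence $|e|\le C\eta$. In case (a), and in case (b) with $b>0$, we have $e\ge\rho/C$, and the claim follows. (For a ball, an argument of this type in case (a) appears in [2].)

Let $b<0$. By (12),

$$|s|\le C(\eta+\chi^2).$$

At an interior extremum of $s_d$, the equation for $\dot s_d$ forces $|\chi|\le C|s|$. As $|s|$ is small, this gives $|s|\le C\eta$ there. Taking the endpoints into account, we get $|s_d|\le C\eta$ throughout.

Suppose that $\bar\rho/\eta$ is large. At a time $t_2$ where $\rho=\bar\rho$, we then have $\chi(t_2)^2\ge\bar\rho/C$ and $|\chi(t_0)|\le|\chi(t_2)|/2$. Since $\chi$ is Lipschitz continuous, there is an interval of length at least $\bar\rho^{1/2}/C$ on which $\chi$ has one sign and $|\chi|\ge\bar\rho^{1/2}/C$. The error term in $\dot s_d$ is $O(\bar\rho)$, so $s_d$ changes by at least $\bar\rho/C$ on that interval. Thus $\bar\rho\le C\eta$.

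Where $s$ vanishes identically, (10) gives $\chi=0$ and $w=0$. Then $u=\nabla_\Lambda\mu(\sigma)+\sum a_j^*\nu_j$ is a smooth function of $z$, and $\dot z=X_{H_*}$. ∎

An extremal may oscillate rapidly near $\{\rho=0\}$. The next lemma shows that an optimal trajectory cannot do so for long. Its proof is a quant. itative form of the Goh and generalized Legendre conditions [3, Chapter 20].

LEMMA 5. *In Lemma 4, suppose that the extremal comes from a solution $u^*$ of* (2). *Then $s=0$ on what remains of $[t_0,t_1]$ after an interval of length at most $C\varepsilon^{1/10}$ is removed from each end. The remainder may be empty.*

*Proof.* There is nothing to prove if $d=0$.

Suppose that $d=1$ and $b<0$. Where $s\ne0$, (10) and (12) show that $\dot\chi$ has the sign of $s$ and that $|\dot\chi|\ge1/C$. If $s>0$ between two of its zeros, then $\chi\ge0$ at the first zero and $\chi\le0$ at the second, which is impossible. The same argument excludes $s<0$ between two zeros. So the zero set of $s$ is connected. Each of the at most two remaining intervals has length at most $C\varepsilon^{1/2}$, because $|\chi|\le C\varepsilon^{1/2}$.

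In the remaining cases we show that $\ell\le C\varepsilon^{1/10}$. Equations (10) express $w$ in terms of $\dot s_1,\dots,\dot s_{d'}$ and $\dot\chi$, up to $O(|s|)$. Integration by parts therefore gives

$$\Big|\int_{t_0}^t\phi\,w\,dt'\Big|\le C\varepsilon^{1/2},\qquad t\in[t_0,t_1], \tag{13}$$

whenever $\phi$ and its Lipschitz constant are $O(1)$.

Let $\theta:[t_0,t_1]\to R^d$ be smooth and vanish at both ends, with $|\theta|\le\ell^2$ and $|\dot\theta|\le4\ell$. Put

$$\zeta=\sum_j\theta_jX_j(z),\qquad \tilde z=(\tilde x,\tilde\lambda)=z+\zeta.$$

Let $v(t)$ be the control in (11), evaluated at $\tilde z(t)$ with $\tilde w=\dot\theta(t)$. Outside $[t_0,t_1]$, let $v=u^*$. On $[t_0,t_1]$ we have

$$H(\tilde z,v)=H_*(\tilde z)+\dot\theta\cdot s(\tilde z).$$

By (9) and (10),

$$\Delta:=\dot{\tilde z}-X_{H(\cdot,v)}(\tilde z)=\sum_jw_jX_j(z)+O(\ell^2+\varepsilon).$$

Let $x_v$ be the state produced by $v$, and put $\delta x=x_v-\tilde x$. Gronwall's inequality and (13) give $|\delta x|\le C(\varepsilon^{1/2}+\ell^3)$. All integrals below are over $[t_0,t_1]$. Write $g(x_v,v)=H(x_v,\tilde\lambda,v)-\tilde\lambda\cdot\dot x_v$, expand about $\tilde x$, and integrate by parts:

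$$\int g(x_v,v)=\int\big(H(\tilde z,v)-\tilde\lambda\cdot\dot{\tilde x}\big)+\int\Delta_\lambda\cdot\delta x-\lambda(t_1)\cdot\delta x(t_1)+O(\|\delta x\|_\infty^2).$$

The second integral on the right is $O(\varepsilon^{1/2}+\ell^6)$ by (13). The state $x_v$ stays close to $x$ on $[t_1,1]$. By the adjoint equation, the cost on that interval changes by $\lambda(t_1)\cdot\delta x(t_1)+O(|\delta x(t_1)|^2)$. Since $H(z,u^*)=H_*(z)+O(\varepsilon)$, we obtain

$$
\begin{aligned}
\mathcal J(v)-\mathcal J(u^*)=\int\Big(&H_*(z+\zeta)-H_*(z)+\dot\theta\cdot s(z+\zeta)\\
&-\Omega(\zeta,\dot z)-\tfrac12\Omega(\zeta,\dot\zeta)\Big)+O(\varepsilon^{1/2}+\ell^6).
\end{aligned}
$$

By (10) and (13), $\int\Omega(\zeta,\dot z)=\int dH_*(\zeta)+O(\varepsilon^{1/2})$. Hence

$$\mathcal J(v)-\mathcal J(u^*)=\int\Big(\tfrac12d^2H_*(\zeta,\zeta)+\dot\theta\cdot s(z+\zeta)-\tfrac12\Omega(\zeta,\dot\zeta)\Big)+O(\varepsilon^{1/2}+\ell^6). \tag{14}$$

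Suppose that $d\ge2$. We have

$$s_j(z+\zeta)=\sum_i\theta_i\{s_i,s_j\}+O(\varepsilon+\ell^4),\qquad \Omega(\zeta,\dot\zeta)=\sum_{i,j}\theta_i\dot\theta_j\{s_i,s_j\}+O(\ell^4).$$

So (14) equals

$$\tfrac12\int\sum_{i,j}\{s_i,s_j\}\theta_i\dot\theta_j+O(\varepsilon^{1/2}+\ell^5).$$

Some bracket $\{s_i,s_j\}$ has absolute value at least $1/C$, and it varies by $O(\ell)$. Let $\theta$ run once around a circle of diameter $\ell^2$ through the origin of the corresponding coordinate plane. For one of the two orientations, (14) is at most $-\ell^4/C+C\varepsilon^{1/2}$.

Suppose that $d=1$ and $b>0$. Write $X=X_1$ and take $\theta=\ell^2\sin(\pi(t-t_0)/\ell)$. Now $s(z+\zeta)=O(\varepsilon+\ell^4)$ and $\Omega(\zeta,\dot\zeta)=\theta^2d^2s(X,\dot z)$. By (13), we may replace $\dot z$ by $X_{H_*}$ in the integral of the last expression. Differentiating $\{s,H_*\}=dH_*(X)$ along $X$ gives

$$d^2H_*(X,X)-d^2s(X,X_{H_*})=\{s,\{s,H_*\}\}=-b+O(|s|).$$

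For the last equality we used $\{H_*,s\}=\chi+s\{a^*,s\}$. Therefore (14) equals

$$-\tfrac12\int b\,\theta^2+O(\varepsilon^{1/2}+\ell^6)\le-\ell^5/C+C\varepsilon^{1/2}.$$

In both cases, the optimality of $u^*$ gives $\ell^5\le C\varepsilon^{1/2}$. ∎

## 5. Proofs of the regularity theorems.

Put $j_*=n+n'+\lambda_0$, and regard $Z_0,\dots,Z_{j_*}$ as subsets of one jet space of order at least 4. For $p\in Z_j\setminus Z_{j+1}$, we define a *good pair $(p,M)$ for $Z_j$* as follows.

If $p\in Z_j^s$, we require that $(p,M)$ be good in the sense of Section 4, and that $\rho$ vanish on $Z_j$ within distance $3/M$ of $p$. This holds for large $M$, because the nearby points of $Z_j$ are nondegenerate and belong to the same stratum.

If $p\in Z_j^t$, the compact convex set $\{D_u:u\in G(\sigma)\}$ misses the tangent space of $Z_j$. Hence some unit normal $\beta$ is positive on it. Let $\Pi$ be the nearest point projection onto $Z_j$, and put $\phi(p')=\beta\cdot(p'-\Pi p')$. Then $\phi$ is $C^1$ near $p$ and $|\phi|\le\operatorname{dist}(\cdot,Z_j)$. We require that $\phi$ be $C^1$ and that

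$$D_u\phi\ge1/M\quad\text{for all }u\in G(\sigma) \tag{15}$$

within distance $3/M$ of $p$. This holds for large $M$, since $G$ is upper semicontinuous.

*Proof of Theorem 1.* We show by induction that

$$\gamma(\Sigma^{(j-1)})\subset Z_j\qquad\text{for }1\le j\le j_*.$$

If $\gamma(t)\notin Z_1$, then $\sigma(t)$ lies in an open stratum, where $u=\nabla\mu(\sigma)$. So $t\notin\Sigma$.

Assume the inclusion for $j$, and let $t\in\Sigma^{(j)}$. Then $\gamma(t)\in Z_j$. If $\gamma(t)\in Z_j^t$, then (15) shows that $t$ is isolated in $\gamma^{-1}(Z_j)$, a contradiction. If $\gamma(t)\in Z_j^s$, choose $t'\in\Sigma^{(j-1)}$ close to $t$, with a further point of $\Sigma$ strictly between $t$ and $t'$. We have $\rho(t)=\rho(t')=0$. Lemma 4, with $\varepsilon=0$, shows that $u$ is smooth between $t$ and $t'$, which is again a contradiction. Hence $\gamma(t)\in Z_{j+1}$.

Project $Z_{j_*}$ by forgetting $\lambda$, and take the closure. By Lemma 3, the result has codimension at least $n'+1$. When $\lambda_0=0$, this count uses the invariance under scaling of $\lambda$. By Thom's transversality theorem [12], the data whose derivatives avoid this closed semialgebraic set at every $y$ form an open and dense set. For such data, $\gamma$ never meets $Z_{j_*}$, so $\Sigma^{(j_*-1)}=\emptyset$. We intersect the sets obtained for the two values of $\lambda_0$.

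A closed set with an empty derived set of finite order is countable. Thus $u$ is bounded and continuous almost everywhere.

On a manifold, impose the same condition on a locally finite cover by compact subsets of charts. This suffices because the conclusion is local in time. ∎

*Proof of Theorem 2.* Here $\lambda_0=1$. For $p'\in Z_j\setminus Z_{j+1}$, let $M_j(p')$ be the infimum of the numbers $M$ such that $|p'-p|<1/M$ for some good pair $(p,M)$ for $Z_j$. This function is semialgebraic and locally bounded.

Fix a semialgebraic exhaustion of the jet space by compact sets $\mathcal K$. The supremum of $M_j$ over

$$\{p'\in Z_j\cap\mathcal K:\operatorname{dist}(p',Z_{j+1})\ge\eta/2\}$$

is finite, and it is a semialgebraic function of $\eta$ and of the parameter of the exhaustion. By the polynomial growth of semialgebraic functions [6, Section 2.6], it is less than $\eta^{-L_0}$ for all sufficiently small $\eta$, with $L_0$ independent of $\mathcal K$. Choose $\mathcal K$ to contain a neighborhood of $\gamma(I)$.

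Let $\kappa\ge2$ be a large number, to be fixed below. Define

$$\varepsilon_j=h^{\kappa^{-j}},\qquad T_j=\{t\in I:\operatorname{dist}(\gamma(t),Z_j)\le\varepsilon_j\},\qquad \alpha=\kappa^{-j_*}.$$

Then $T_0=I$, and $T_{j_*}$ is empty for small $h$. So the sets $T_j\setminus T_{j+1}$ cover $I$.

Call $t$ *exceptional* unless $u^*$ is smooth on $I\cap[t-h,t+h]$ with $|\dot u^*|\le h^{-1/2}$. We claim that the exceptional times in $T_j\setminus T_{j+1}$ have measure $O(h^\alpha)$.

Write $\eta=\varepsilon_{j+1}$ and $\varepsilon=\varepsilon_j=\eta^\kappa$. Divide $I$ into at most $2\eta^{-L_1}$ closed intervals of length at most $\eta^{L_1}$. Consider one of them that contains a point $t$ of $T_j\setminus T_{j+1}$. A point $p'$ of $Z_j$ nearest to $\gamma(t)$ has distance at least $\eta/2$ from $Z_{j+1}$. So there is a good pair $(p,M)$ for $Z_j$ with $M\le\eta^{-L_0}$ and $|p'-p|<1/M$.

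For small $h$, every constant $C$ of Section 4 is now bounded by a fixed power of $1/\eta$. We may therefore choose $L_1$, and then $\kappa$, so large that $\gamma$ stays within $2/M$ of $p$ on the interval and the smallness conditions of Lemmas 4 and 5 hold.

Let $t_0$ and $t_1$ be the first and last points of $T_j$ in the interval.

- If $p\in Z_j^t$, then (15) gives $t_1-t_0\le2M\varepsilon$.
- If $p\in Z_j^s$, then $\rho\le C\varepsilon$ at $t_0$ and $t_1$. By Lemmas 4 and 5, $u^*$ is smooth with $|\dot u^*|\le C$ on $[t_0,t_1]$, except in two end intervals of length at most $C\varepsilon^{1/10}$.

We have $h\le\varepsilon$, and $C\le h^{-1/2}$ for large $\kappa$. So in either case the exceptional times in $[t_0,t_1]$ have measure at most $\eta^{-L_2}\varepsilon^{1/10}$, where $L_2$ does not depend on $\kappa$. Taking $\kappa\ge10(L_1+L_2+1)$ and summing over the intervals gives a measure of at most $2\eta\le2h^\alpha$. This proves the claim.

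At all other times, $\omega(u^*;t,h)\le h^{1/2}$. Since $U$ is bounded and $\alpha\le1/2$, we obtain $\tau(u^*;h)=O(h^\alpha)$. Every time within $h$ of $\Sigma$ is exceptional, which gives the second assertion. The exponents $L_0$, $L_1$, $L_2$, and $\kappa$ do not depend on the data or on the solution. ∎

## 6. Euler's method.

The coercivity conditions of [11] require nonlinear dependence on the control. Because Theorems 1 and 2 allow any number of inputs and dependent vector fields, they extend to such problems.

Let $U\subset R^m$ now be any nonempty compact semialgebraic set, and fix a degree $D\ge1$. Consider (2) with data

$$f(y,u)=\sum_{|\iota|\le D}u^\iota f_\iota(y),\qquad g(y,u)=\sum_{|\iota|\le D}u^\iota g_\iota(y), \tag{16}$$

where $\iota$ is a multi-index and the coefficients are $C^\infty$. In the autonomous case, replace (1) by $0\notin\operatorname{conv}f(x,U)$.

With $h=1/N$ and $t_i=ih$, the discrete problem is

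$$\text{minimize } h\sum_{i=0}^{N-1}g(y_i,u_i)\quad\text{subject to } x_{i+1}=x_i+hf(y_i,u_i),\ \ u_i\in U, \tag{17}$$

where $x_0$ is given and $y_i$ is $(t_i,x_i)$ or $x_i$.

The coercivity hypothesis of [11] asks for a constant $c>0$, independent of $N$, such that

$$v_i^TH_{uu}v_i\ge c|v_i|^2,\qquad \sum_{i=0}^{N-1}\big(\zeta_i^TH_{xx}\zeta_i+2\zeta_i^TH_{xu}v_i+v_i^TH_{uu}v_i\big)\ge c\sum_{i=0}^{N-1}|v_i|^2 \tag{18}$$

whenever $v_i\in U-U$, $\zeta_0=0$, and $\zeta_{i+1}=\zeta_i+hf_x\zeta_i+hf_uv_i$. The derivatives are evaluated along the solution at $t_i$.

THEOREM 3. *There exist $\alpha>0$, depending only on $n$, $U$, and $D$, and an open and dense set of data* (16) *for which the conclusions of Theorems 1 and 2 hold. For these data, suppose that $U$ is convex and that a solution $(x^*,u^*)$ of* (2), *with adjoint $\lambda^*$, satisfies* (18). *Then for large $N$, problem* (17) *has a local minimizer $(x^h,u^h)$, with discrete adjoint $\lambda^h$, such that*

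$$\max_i|x_i^h-x^*(t_i)|+\max_i|\lambda_i^h-\lambda^*(t_i)|+\max_i|u_i^h-u^*(t_i)|=O(h^\alpha).$$

*Proof.* Let $\Phi(u)$ be the vector of monomials of degrees $1$ through $D$, and let $\hat U=\operatorname{conv}\Phi(U)$. By Carathéodory's theorem, $\hat U$ is compact, convex, and semialgebraic. The data (16) are affine in $\hat u=\Phi(u)$. Apply Theorems 1 and 2 to this affine problem with control set $\hat U$.

A linear function has the same minimum on $\Phi(U)$ as on $\hat U$. Hence $\Phi$ takes extremals to extremals. Controls with values in $\Phi(U)$ are weak* dense among those with values in $\hat U$, and the state and cost are weak* continuous in $\hat u$. Hence $\Phi$ takes solutions to solutions. Since the components of $u$ are among those of $\Phi(u)$, the conclusions of Theorems 1 and 2 pass to $u$.

Theorem 2 of [11] states that, for convex $U$, twice continuously differentiable data, a Riemann integrable $u^*$, and (18), problem (17) has for large $N$ a local minimizer whose three errors above are $O(h+\tau(u^*;h))$. Our representative of $u^*$ minimizes $H$ at every node. Time dependent data are brought into the form used in [11] by appending $t$ to the state, which changes neither (17) nor (18). Since $\tau(u^*;h)=O(h^\alpha)$, the estimate follows. ∎

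The exponent $\alpha$ produced by the proof is small and not explicit. We do not claim that it, or the bound in Theorem 1, is sharp. The existence of a solution and the coercivity condition (18) remain hypotheses in Theorem 3.
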